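# A Jury Theorem Without Independence for Calibrated Human-AI Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a team of humans and models be guaranteed to improve on its members when nothing is known about how their information overlaps? For calibrated members who report their most likely label, the known answers are negative. We show that the answer is positive when each member votes by sampling from a calibrated belief, and we find the limits of this guarantee. On binary tasks, simple majority is at least as accurate as the average member of every such team if and only if the team has at most fourteen members. A two-thirds rule has the same guarantee at every team size. If the members are equally accurate, this rule strictly beats all of them whenever any voting rule can. On a large independent crowd of individual accuracy $p$ it attains accuracy $\min\{1,3p-1\}$, and every rule that does better is worse than all members of some other calibrated team. We extend the results to any number of classes (up to a vanishing additive term), to real-valued predictions, and to overconfident members.

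## 1 Introduction

The classical argument for deciding in teams is Condorcet's jury theorem [3]: a majority of competent, independent voters is more accurate than any one of them. Human-AI teams rarely have independent members. Clinicians read the same scan and see the same model output, and panels of language models make strongly correlated errors [9]. We would like a guarantee that rests only on properties of the individual members.

Calibration is the natural candidate, but so far it has mostly produced impossibility results. Peng, Garg and Kleinberg [14] proved that a deterministic rule for combining calibrated predictors either essentially copies one of them or is sometimes less accurate than all of them. Nalisnick, Zhang, Qian and Wang [13] model the human as calibrated with respect to a partition of the feature space, and as revealing only a label sampled from her belief. They show that this sampling step prevents standard combination methods from inheriting her calibration. They also ask for teams that are never worse than their members, and leave teams of several humans and models to future work.

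We show that in their model the sampling step is what makes a guarantee possible. A member who samples casts an erratic vote when she is unsure and a steady vote when she is confident. Calibration limits how often she can be both confident and wrong. These two facts are enough for a jury theorem in which the members' information is arbitrarily dependent. Specifically, we:

- Prove that simple majority is at least as accurate as the average member of every calibrated team if and only if $n\le 14$ (Theorem 3.1).
- Prove that a two-thirds rule has this guarantee for every $n\ge3$ (Theorem 3.2). For equally accurate members it achieves complementarity whenever any rule does (Corollary 3.3).
- Prove that two thirds is optimal among all rules, including randomized and asymmetric ones (Theorem 3.4).
- Find the sharp threshold for $K$ classes (Theorem 4.1), for medians and trimmed means (Corollary 4.2), and for overconfident members (Theorem 4.3).

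## 2 Background & Related Work

**Notation & Setting.** A task is a joint distribution of features $\mathbf x$ and a label $y$. The features include everything that any member observes, privately or otherwise. There are $n$ members, each a human or a model. Member $i$ has a grouping function $\Phi_i$ on the feature space and casts a vote $h_i$. A *rule* is a possibly randomized map from $(h_1,\dots,h_n)$ to a label. We write $\mathrm{acc}$ for the rule's accuracy, $\mathrm{acc}_i=\mathbb P(h_i=y)$, and $\overline{\mathrm{acc}}=\frac1n\sum_i\mathrm{acc}_i$. On binary tasks the labels are $\pm1$, and the *edge* of a predictor is twice its accuracy minus one. The function $\operatorname{clip}$ truncates a number to $[-1,1]$.

### 2.1 Prior Guarantees for Teams

**Unknown Dependence.** The theorem of [14] compares a team with members who predict their most likely label. Arieli et al. [1] study Bayesian agents who recommend their best action, and find that following a random agent is optimal under adversarial correlation in a broad range of cases. De Oliveira, Ishii and Lin [4] show that with two states and two actions, the worst-case optimal policy uses a single source.

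**Jury Theorems With Dependence.** Existing positive results constrain the joint distribution of the votes and the label. Ladha [10] bounds the average correlation. Dietrich and Spiekermann [5] condition on the decision problem and assume that voters then share a competence that tends to exceed one half. Theisen et al. [16] prove that majority vote is no worse than the average classifier under a condition on the distribution of the fraction of wrong votes. Our assumption relates each member to the label separately, and it allows that fraction to exceed one half on most inputs.

**Noisy Voters and Clipped Rules.** There is experimental support for modeling human responses as samples from a posterior [17, 18]. Huang, Xia and Kong [8] show that response noise can help aggregation when signals are conditionally independent. Clipped linear votes appear as minimax rules in Balsubramani and Freund [2], who assume known accuracies and unlabeled data, and in Guo and Kong [6], who trim votes to resist adversarial experts. Our two-thirds rule has the same shape. To our knowledge, its guarantee and the thresholds below are new.

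### 2.2 Assumptions on the Team

We apply the model of the human in [13] to every member.

**Assumption 2.1 (Calibrated Team).** Member $i$ has belief $\mathbf f_i=\mathbb P(y=\cdot\mid\Phi_i(\mathbf x))$. Given $(\mathbf x,y)$, the votes $h_i\sim\mathbf f_i$ are drawn independently.

Only the final random draws are independent, as in a secret ballot. The task and the grouping functions are arbitrary and unknown to the rule. Members may share features, have hidden features, see the same AI advice, or be copies of one model.

**Definition 2.2 (Safe and Reliable Rules).** A rule is *safe* if $\mathrm{acc}\ge\overline{\mathrm{acc}}$ for every calibrated team. Adapting the term of [14], it is *reliable* if $\mathrm{acc}\ge\min_i\mathrm{acc}_i$ for every calibrated team.

Our positive results concern safety, and our negative results rule out even reliability. No fixed rule always matches the *best* member: if one member is perfect and the others guess, the rule must copy that member.

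A binary team is *trivial* if, almost surely, either all members are certain of the label or all assign it probability $1/2$.

## 3 Voting on Two Labels

Let $b_i=\mathbb E[y\mid\Phi_i]$, which is also the conditional mean of $h_i$. The edge of member $i$ is $\mathbb E[yb_i]=\mathbb E[b_i^2]$.

### 3.1 Simple Majority

**Three Members.** The majority of three votes equals $\frac12(h_1+h_2+h_3-h_1h_2h_3)$, so its edge is
$$\tfrac12\,\mathbb E\big[b_1^2+b_2^2+b_3^2-y\,b_1b_2b_3\big].$$
Since $|b_1b_2b_3|\le\frac13\sum_i|b_i|^3\le\frac13\sum_ib_i^2$, this is at least the average edge. So majority of three is safe. The same holds for larger teams, but only up to a point.

**Theorem 3.1 (Majority is safe exactly up to fourteen members).** *Consider majority vote with ties broken by a fair coin. For $n\le14$ it is safe, and for $3\le n\le14$ it satisfies $\mathrm{acc}>\overline{\mathrm{acc}}$ on every non-trivial team. For $n\ge15$ it is not reliable.*

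Appendix B contains the proof. The cutoff comes from the slope of majority's accuracy as a function of its independent voters' accuracy at chance level. This slope is $2.93\ldots$ for $n=13,14$ and $3.14\ldots$ for $n=15,16$. We show below that no reliable rule has slope above $3$.

### 3.2 The Two-Thirds Rule

Larger teams must treat narrow majorities with more caution. For $n=3m$, the **two-thirds rule** outputs a label that received $w$ votes with probability
$$\min\Big\{1,\max\Big\{0,\frac{w-m}{m}\Big\}\Big\}.$$
Equivalently, it sorts the votes and outputs a random vote from the middle third. For other $n$, it first discards $n\bmod 3$ votes chosen uniformly at random. In all cases, a label with at least two thirds of the votes wins outright.

**Theorem 3.2 (The two-thirds rule is safe at every size).** *For every $n\ge3$, the two-thirds rule is safe, and $\mathrm{acc}>\overline{\mathrm{acc}}$ on every non-trivial team.*

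Appendix C contains the proof. The idea is easiest to see when $n$ is large. Put $\beta_i=yb_i$. The rule's conditional edge is then close to
$$\operatorname{clip}\Big(\frac3n\sum_i\beta_i\Big)\ \ge\ \frac1n\sum_i\min\{3\beta_i,1\}.$$
The expectation of the right side does not depend on how the members are coupled, and calibration gives $\mathbb E\min\{3\beta_i,1\}\ge\mathbb E\beta_i$. The work in the proof is to find such a separable bound that has no error term at finite $n$.

**Corollary 3.3 (Complementarity whenever it is possible).** *Suppose that $n\ge3$ members are equally accurate. If any rule, even one designed for this team, is more accurate than the members, then so is the two-thirds rule. The same holds for majority when $n\le14$.*

*Proof.* By Theorems 3.1 and 3.2, it suffices to show that no rule beats the members of a trivial team. On the event $\{b_1=0\}$, the label is uniform by calibration and all votes are fair coins, so every rule has accuracy $1/2$. Off this event every member is correct. ∎

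**Voting as Delegation.** Majority of three can be run as a deferral system: consult two members, and call the third only if they disagree. The optimal rejector of [13] must locate where each member is superior. This simpler system has a weaker guarantee, but it needs no model of any member and is unaffected by hidden features.

### 3.3 Optimality of Two Thirds

Following a random member is safe, but it gains nothing from a crowd. To measure what a rule gains, let $A(p)$ be its accuracy on *Condorcet's crowd*, where $y$ is uniform and each vote is independently correct with probability $p$. For $p\ge1/2$ these are the votes of a calibrated team with conditionally independent signals and $|b_i|=\sqrt{2p-1}$.

For the two-thirds rule, the law of large numbers gives
$$A(p)\longrightarrow\min\{1,\,3p-1\}\qquad(n\to\infty,\ p\ge 1/2).$$
It therefore keeps Condorcet's conclusion of vanishing error when $p\ge2/3$. No reliable rule exceeds this curve at any team size.

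**Theorem 3.4 (No reliable rule does better).** *Let $n$ be arbitrary and $p>1/2$. If a rule has $A(p)=3p-1+\varepsilon$ with $\varepsilon>0$, then there is a calibrated team on which $\mathrm{acc}\le\min_i\mathrm{acc}_i-\varepsilon^2/2$.*

Appendix D contains the proof. Thus reliable rules can have vanishing error on Condorcet's crowd if and only if $p\ge2/3$. In particular, fix a quota between $1/2$ and $2/3$, exclusive. For large $n$, every rule that obeys this quota is worse than all members of some team by a constant.

## 4 Voting Beyond the Binary Calibrated Case

### 4.1 Many Classes

Let $K\ge3$. For a probability vector $\mathbf q$ on the labels, define
$$\omega(\mathbf q)=\max_{|S|\ge3}\frac{2\sum_{l\in S}q_l-1}{|S|},\qquad v_k(\mathbf q)=\min\Big\{1,\ \ \tfrac12+\tfrac32\big(q_k-\max_{l\ne k}q_l\big),\ \ 2q_k-\omega(\mathbf q)\Big\}.$$
The quantity $\omega$ is a variant of the sparsemax threshold [12]. Given the vote shares $\hat{\mathbf q}$, the **one-third-lead rule** gives each label $k$ probability $\max\{0,v_k(\hat{\mathbf q})\}$. It gives any remaining probability to a label with the most votes.

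**Theorem 4.1 (A lead of one third suffices for every $K$).** *The rule is well defined. It outputs any label whose vote share exceeds every other share by at least $1/3$. On every calibrated team,*
$$\mathrm{acc}\ \ge\ \overline{\mathrm{acc}}-3\sqrt{(1-\overline{\mathrm{acc}})/n}.$$
*No rule that always obeys a fixed lead smaller than $1/3$ guarantees $\mathrm{acc}\ge\min_i\mathrm{acc}_i-o(1)$.*

Appendix E contains the proof. Neither the threshold nor the error term depends on the number of classes.

### 4.2 Real-Valued Predictions

By convexity, the mean of several estimates never has larger absolute error than the average estimate [11]. Medians and trimmed means have no such guarantee in general. Calibration provides one.

**Corollary 4.2 (Medians and trimmed means).** *Let $y$ be real and integrable, and let each member sample from the law of $y$ given $\Phi_i$, as in Assumption 2.1. Let $\hat y$ be the median with $n\le14$, or the mean of the middle third with $n=3m$. Then*
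$$\mathbb E|\hat y-y|\le\frac1n\sum_i\mathbb E|h_i-y|.$$
*The inequality can fail for the median whenever $n\ge15$. For large $n$, it can also fail if a fixed fraction above $1/3$ is trimmed from each side.*

*Proof.* We have $|h-y|=\int\mathbb I\big[\mathbb I[h>c]\ne\mathbb I[y>c]\big]\,dc$. Thresholding at $c$ gives a calibrated binary team. It turns a random middle vote into majority, and a random vote from the middle third into the two-thirds rule. Apply Theorems 3.1 and 3.2 and integrate over $c$. Replacing the random choice by its mean can only reduce the error.

For the converse, take $y\in\{0,1\}$. The absolute error of an output in $[0,1]$ equals the error of the randomized rule with that mean, so Theorems 3.1 and 3.4 apply. ∎

### 4.3 Overconfident Members

Return to binary labels and independent draws, but let the votes deviate from the beliefs. Suppose that in each cell of her partition, a member votes for some label with probability $\frac{1+t}2$, and that label is correct with probability $\frac{1+b}2$, where $t,b\in[0,1]$. For $\gamma\ge1$, call the team *$\gamma$-overconfident* if always
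$$(1+t)(1-b)\le\gamma\,(1-t)(1+b).$$
In words, her voting odds are at most $\gamma$ times the true odds. Any amount of underconfidence is allowed.

**Theorem 4.3 (The sharp quota under overconfidence).** *The rule with expected output $\operatorname{clip}\big((1+\frac2\gamma)\frac1n\sum_ih_i\big)$ obeys the quota $\frac{\gamma+1}{\gamma+2}$. It satisfies $\mathrm{acc}\ge\overline{\mathrm{acc}}-\frac{3}{2\sqrt n}$ on every $\gamma$-overconfident team. No rule that obeys a fixed smaller quota above $1/2$ guarantees $\mathrm{acc}\ge\min_i\mathrm{acc}_i-o(1)$ on these teams.*

Appendix F contains the proof. Members who may overstate the odds by a factor of two need a three-quarters quota. As $\gamma\to\infty$, members may always report their most likely label, and the rule becomes following a random member. This limit agrees with the negative results of [1, 14].

## 5 Discussion, Limitations, Future Work

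For members who sample their votes, individual calibration can take the place of independent information in the jury theorem. Small teams can use simple majority, and teams of any size can use the two-thirds rule. Neither rule needs training data or knowledge of how the members' errors are related. Among equally accurate members, both achieve complementarity whenever it is achievable from the votes.

**Limitations.** We compare the team with its members as they actually vote. A member who reported her most likely label would be at least as accurate as her sample, and we do not claim to beat that benchmark. This is why our results are consistent with [14]. When accuracies differ, the guarantee is relative to the average member. Members must not see one another's sampled votes. Theorems 4.1 and 4.3 have additive terms of order $n^{-1/2}$, and we report no experiments.

**Future Work.** It remains to determine which rules are exactly safe at finite $n$ when $K\ge3$. It would also be useful to weight the members optimally when their individual accuracies are known but their dependence is not.

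## A Preliminaries for Theorems 3.1 and 3.2

**Subteams.** Applying a safe rule to a uniformly random subteam gives a safe rule. Strictness is also inherited when the subteams have at least two members, because a team is trivial if and only if all its pairs are. Majority with even $n$ equals majority on a random subteam of size $n-1$. It therefore suffices to treat rules with expected output $\operatorname{clip}(\sum_ih_i/m)$, where either $n$ is odd and $m=1$, or $n=3m$.

**Certificates.** Let $\beta_i=yb_i$. Given $(\mathbf x,y)$, the signs $a_i=yh_i$ are independent with means $\beta_i$. The rule's edge is $\mathbb E\,G(\beta)$, where
$$G(\beta)=\mathbb E\Big[\operatorname{clip}\Big(\frac1m\sum_ia_i\Big)\,\Big|\,\beta\Big]$$
is affine in each coordinate. By calibration, given $\Phi_i$ with $|b_i|=t$, we have $\beta_i=\pm t$ with probabilities $\frac{1\pm t}2$. In particular, $\beta_i>-1$ almost surely.

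Call $u:[-1,1]\to\mathbb R$ a *certificate* if
$$(1+t)u(t)+(1-t)u(-t)=2t^2\qquad(0\le t\le1).$$
Then $\mathbb E\,u(\beta_i)=\mathbb E\,b_i^2$ is the edge of member $i$. Both safety and strictness follow if some certificate satisfies
$$G(\beta)\ge\frac1n\sum_iu(\beta_i)\quad\text{on }(-1,1]^n,\quad\text{strictly unless }\beta\in\{\mathbf 0,\mathbf 1\}.\tag{$\star$}$$

Let $s=n\,\partial_1G(\mathbf 0)$. When $2<s<3$, put $\sigma=s-2$ and $\delta=3-s$, so that $\sigma+\delta=1$ and $s=2\delta+3\sigma$. For $0\le t\le1$ define
$$u(t)=1-\delta(1-t)^2-\sigma(1-t)^3,\qquad u(-t)=-st-t^2(1-\sigma t).\tag{1}$$
This is a certificate. Indeed, $u(t)=1-(1-t)^2(1-\sigma t)$, and hence
$$(1+t)u(t)+(1-t)u(-t)=1+t-(1-t)(1-\sigma t+st)=2t^2.$$
On $[0,1]$ the function $u$ is concave, with $u'(t)=(1-t)(s-3\sigma t)$.

**Forced Votes.** Generate $a_i$ by forcing it to $\operatorname{sign}\beta_i$ with probability $|\beta_i|$ and tossing a fair coin otherwise. Let $L$ and $J$ count the signs forced to $+1$ and to $-1$. Writing $S_N$ for a sum of $N$ fair signs,
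$$G(\beta)=\mathbb E\,\Gamma(L,J),\qquad\Gamma(k,j)=\mathbb E\operatorname{clip}\Big(\frac{k-j+S_{n-k-j}}m\Big).$$
Write $(x)_k=x(x-1)\cdots(x-k+1)$. If $X$ is a sum of $n$ independent Bernoulli variables with means $x_i$, then $\mathbb E(X)_k/(n)_k$ is the average product of $k$ distinct means. The AM–GM inequality gives
$$\frac{\mathbb E(X)_k}{(n)_k}\le\frac1n\sum_ix_i^k.\tag{2}$$
For $k=2$, equality holds only if all $x_i$ are equal.

**Lemma A.1.** *Let $2<s<3$. Let $V$ be a convex sequence on $\{0,\dots,n\}$ with $V(0)=0$, $V(n)\le\delta$ and $V(j)\le\rho\,(j)_2/(n)_2$, where $\rho\le\delta$ or $\rho<\sigma$. If $J$ is a sum of $n$ independent Bernoulli variables with means $z_i\in[0,1)$, then*
$$\mathbb E\,V(J)\le\frac1n\sum_iz_i^2(1-\sigma z_i),$$
*strictly if some $z_i>0$.*

*Proof.* Let $B(z)=\mathbb E\,V(\mathrm{Bin}(n,z))$, which is convex in $z$. Hoeffding [7] proved that among sums of $n$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. So $\mathbb E\,V(J)\le B(\bar z)\le\frac1n\sum_iB(z_i)$. Also $B(z)\le\rho z^2$, and $B(z)\le\delta z$ by convexity.

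Fix $z\in(0,1)$. If $\rho\le\delta$, then $\rho<1-\sigma z$. If $\rho<\sigma$ and $z\le\delta/\sigma$, then again $\rho<1-\sigma z$. If $z>\delta/\sigma$, then $z(1-\sigma z)-\delta=(1-z)(\sigma z-\delta)>0$. In every case, $B(z)<z^2(1-\sigma z)$. ∎

## B Proof of Theorem 3.1

Let $n=2r+1$. Then $s=n\binom{2r}{r}4^{-r}$, which increases with $n$:

| $n$ | 3 | 5 | 7 | 9 | 11 | 13 | 15 |
|---|---|---|---|---|---|---|---|
| $s$ | $\frac32$ | $\frac{15}8$ | $\frac{35}{16}$ | $\frac{315}{128}$ | $\frac{693}{256}$ | $\frac{3003}{1024}$ | $\frac{6435}{2048}$ |

Majority on $n$ or $n+1$ votes has $A(1/2)=1/2$ and $A'(1/2)=s$. For $n\ge15$ we have $s>3$, so $A(p)>3p-1$ just above $1/2$. Theorem 3.4 then shows that majority is not reliable. The case $n=1$ is immediate. It remains to prove $(\star)$ for $3\le n\le13$.

### B.1 Three and five members

Use the certificate $u(\beta)=s\beta-(s-1)\beta^2$. We claim that
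$$\frac{s(k-j)}n-\Gamma(k,j)\le(s-1)\frac{(k+j)_2}{(n)_2}.\tag{3}$$
In elementary symmetric polynomials, $G=(e_1-e_3)/2$ for $n=3$, and $G=(3e_1-e_3+3e_5)/8$ for $n=5$. So the left side of (3) vanishes when $k+j\le2$. For $n=3$ it is always at most $1/2$. For $n=5$ and $k+j=3,4$, it is at most $1/8$ and $1/2$, while the right side equals $21/80$ and $21/40$. For $k+j=5$ it equals $\frac38(k-j)-\operatorname{sign}(k-j)\le\frac78$. This proves (3).

Taking expectations and applying (2) to $L+J$ gives the inequality in $(\star)$. Equality requires all $|\beta_i|$ to be equal. Their common value cannot lie in $(0,1)$, because (3) is strict at $k+j=2$.

### B.2 Seven to thirteen members

Use the certificate (1), and set
$$V(j)=\delta\,\frac{(j)_2}{(n)_2}\quad(n=7,9),\qquad V(j)=\frac{\max\{j-1,0\}}{n(n+1)}\quad(n=11,13).$$
Lemma A.1 applies with $\rho=\delta$ in the first case and $\rho=\frac12<\sigma$ in the second. The closest check is $V(13)=\frac{12}{182}<\frac{69}{1024}=\delta$.

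Let $N=n-j$. We will show that for all $0\le j\le n$ and $t_1,\dots,t_N\in[0,1]$,
$$G(\underbrace{-1,\dots,-1}_{j},t_1,\dots,t_N)\ \ge\ \frac1n\sum_{i=1}^Nu(t_i)-\frac{sj}n-V(j),\tag{4}$$
strictly when $j=0$ and $t\notin\{\mathbf 0,\mathbf 1\}$.

This implies $(\star)$. Independently replace each negative coordinate $\beta_i=-z_i$ by $-1$ with probability $z_i$ and by $0$ otherwise. This preserves the expectation of $G$. Apply (4), use $u(0)=0$, and bound $\mathbb E\,V(J)$ by Lemma A.1.

**The case $j>r$.** The left side of (4) is $-1$. Since $u\le1$, it suffices that $(s+1)j/n+V(j)\ge2$. This expression increases in $j$. At $j=r+1$ it exceeds $2.05$, $2.07$, $2.05$ and $2.15$ for $n=7,9,11,13$.

**Reduction to one variable.** Let $j\le r$, and let $1+t$ be the geometric mean of the numbers $1+t_i$. Replacing every $t_i$ by $t$ does not decrease $\sum_iu(t_i)$. This is because $u$ is concave as a function of $\log(1+t)$: its derivative in that variable is $(1-t^2)(s-3\sigma t)$, which is decreasing.

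The replacement also does not increase $G$. This comparison is due to Pledger and Proschan [15], and we recall the argument. Let $q_i=(1+t_i)/2$, and let $W$ count the correct votes outside two chosen coordinates. The majority is correct with probability
$$\mathbb P(W>r)+\mathbb P(W=r)(q_1+q_2-q_1q_2)+\mathbb P(W=r-1)\,q_1q_2.$$
Choose $q_1,q_2$ on opposite sides of the geometric mean, and move one of them to it while keeping their product fixed. Their sum decreases, so the probability does not increase. After at most $N$ such moves, all $q_i$ are equal.

It therefore suffices to prove that $\Psi\ge0$ on $[0,1]$, and that $\Psi>0$ on $(0,1)$ when $j=0$, where
$$\Psi(t)=H(t)-\frac Nn\,u(t)+\frac{sj}n+V(j),\qquad H(t)=2\,\mathbb P\Big(\mathrm{Bin}\big(N,\tfrac{1+t}2\big)>r\Big)-1.$$

**The shape of $\Psi$.** We have $\Psi(1)\ge0$, and
$$H'(t)=Nc_j(1+t)^r(1-t)^{r-j},\qquad c_j=\binom{2r-j}{r}2^{-(2r-j)}.$$
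On $[0,1)$, the derivative $\Psi'$ has the sign of $R-1$, where
$$R(t)=\frac{n\,c_j(1+t)^r(1-t)^{r-j-1}}{s-3\sigma t}.$$
If $j\ge r-1$, then $R$ is strictly increasing. Otherwise $R$ is strictly log-concave, because $s>3\sigma$ makes $(1-t)/(s-3\sigma t)$ log-concave. In both cases $\{R\ge1\}$ is an interval. Hence, to the right of any point where $\Psi'\ge0$, the function $\Psi$ first rises and then possibly falls.

For $j\in\{0,1\}$ we have $c_j=s/n$, $\Psi(0)=0$, $R(0)=1$ and $R'(0)>0$. So $\Psi>0$ on $(0,1)$.

Now let $2\le j\le r$. On $[0,\frac{j}{2r-j}]$ the function $H'$ is increasing, so $\Psi$ is convex there. Suppose that a point $\tau<1$ of this interval satisfies
$$\Psi'(\tau)\ge0,\qquad\Psi(\tau)-\tau\Psi'(\tau)\ge0.\tag{5}$$
On $[0,\tau]$, $\Psi$ lies above its tangent at $\tau$, which is nonnegative there. On $[\tau,1]$, we have $\Psi\ge\min\{\Psi(\tau),\Psi(1)\}\ge0$.

The table gives such a point in each of the fourteen remaining cases. Its entries are values of the explicit polynomials $\Psi$ and $\Psi'$, rounded to four decimals. Both inequalities in (5) hold with margin above $0.001$.

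| $n$ | $j$ | $\tau$ | $\Psi(\tau)$ | $\Psi'(\tau)$ |
|---|---|---|---|---|
| 7 | 2 | 0.10 | 0.0296 | 0.1273 |
| 7 | 3 | 0.30 | 0.1034 | 0.2910 |
| 9 | 2 | 0.05 | 0.0090 | 0.0325 |
| 9 | 3 | 0.15 | 0.0398 | 0.1167 |
| 9 | 4 | 0.30 | 0.0947 | 0.0968 |
| 11 | 2 | 0.04 | 0.0039 | 0.0596 |
| 11 | 3 | 0.10 | 0.0139 | 0.0791 |
| 11 | 4 | 0.20 | 0.0377 | 0.1442 |
| 11 | 5 | 0.35 | 0.0779 | 0.1442 |
| 13 | 2 | 0.03 | 0.0029 | 0.0465 |
| 13 | 3 | 0.07 | 0.0110 | 0.0226 |
| 13 | 4 | 0.15 | 0.0322 | 0.1663 |
| 13 | 5 | 0.25 | 0.0701 | 0.2210 |
| 13 | 6 | 0.40 | 0.1288 | 0.2377 |

This proves (4) and the theorem. ∎

## C Proof of Theorem 3.2

Let $n=3m$. For $m=1,2$ the rule is majority, which Theorem 3.1 covers. Assume $m\ge3$. We prove $(\star)$ for the certificate (1).

**Step 1: the effect of one forced vote.** For $k+j<n$, define
$$D(k,j)=\Gamma(k,j)-\Gamma(k,j+1)=\Gamma(k+1,j)-\Gamma(k,j)=\frac1m\,\mathbb P\big(|k-j+S_{n-1-k-j}|<m\big).$$
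Then $D$ is symmetric, $D(0,0)=s/n$, and $D\le3/n$. With $X=k-j+S_{n-2-k-j}$,
$$D(k,j+1)-D(k,j)=\frac{\mathbb P(X=m)-\mathbb P(X=-m)}{2m}.\tag{6}$$
By symmetry and unimodality of the binomial distribution, this is nonpositive for $j\ge k$ and zero for $j=k$. Hence $D(k,j)\le D(i,i)$ for $i=\min\{k,j\}$. With $N=n-2-2i$, equation (6) also gives
$$D(i+1,i+1)-D(i,i)=\frac{\mathbb P(S_{N-1}=m-1)-\mathbb P(S_{N-1}=m+1)}{2m}=\frac{\mathbb P(S_N=m)}N.$$
Let $d$ be the maximum of $\mathbb P(S_N=m)/N$ over $1\le N\le n-2$, and let $\rho=d\,(n)_2/2$. Summing these bounds on $D$, with $\delta=3-s$, yields
$$\Gamma(k,j)\ \ge\ \Gamma(k,0)-\frac{sj}n-\sum_{i=0}^{j-1}\min\Big\{\frac\delta n,\ di,\ dk\Big\}.\tag{7}$$

**Step 2: the constants.** We claim that $2<s<3$, that $\rho\le2\delta$ for $3\le m\le7$, and that $\rho<\sigma$ for $m\ge8$.

We have $\delta=6\,\mathbb P(Y\le m-1)$ with $Y\sim\mathrm{Bin}(3m-1,\frac12)$. Increasing $m$ by one adds three coins, which changes this probability by
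$$\tfrac18\mathbb P(Y=m)-\tfrac12\mathbb P(Y=m-1)-\tfrac18\mathbb P(Y=m-2).$$
This is negative because $\mathbb P(Y=m)=2\,\mathbb P(Y=m-1)$. So $\delta$ decreases with $m$.

For $N\ge m$ with the parity of $m$, increasing $N$ by two multiplies $\mathbb P(S_N=m)/N$ by $\frac{N(N+1)}{(N+2)^2-m^2}$. This factor is at least one exactly when $3N+4\le m^2$, which locates the maximizer. We obtain the following values.

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| a maximizing $N$ | 3 | 4 | 7 | 12 | 15 | 22 |
| $\rho$ | 1.500 | 1.031 | 0.820 | 0.685 | 0.583 | 0.510 |
| $\delta$ | 0.867 | 0.680 | 0.539 | 0.430 | 0.346 | 0.279 |

For $m\ge8$ the maximum is attained at $N=n-2$, so
$$\rho=\frac{4m^2}{3m-2}\binom{3m}{m}8^{-m}.$$
The ratio of consecutive values is at most $\frac{m+1}m\cdot\frac{27}{32}<1$. Thus $\rho<0.52<0.72<\sigma$ for all $m\ge8$, and the claim follows.

**Step 3: no votes forced to be wrong.** We show that
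$$\Gamma(k,0)\ \ge\ U(k):=1-\delta\,\frac{(n-k)_2}{(n)_2}-\sigma\,\frac{(n-k)_3}{(n)_3},\tag{8}$$
strictly at $k=2$.

The difference $\Delta_k=\Gamma(k,0)-U(k)$ vanishes at $k=0,1,n-1,n$. Put $M=n-2-k$. By (6), $\Delta_{k+2}-2\Delta_{k+1}+\Delta_k=P_M-Q_M$, where
$$P_M=\frac{2\delta}{(n)_2}+\frac{6\sigma M}{(n)_3},\qquad Q_M=\frac{2^{-M}}{2m}\left[\binom M{m-1}-\binom M{2m-1}\right].$$
The term $Q_M$ vanishes outside $m-1\le M\le n-3$. Inside this range, $Q_M/P_M$ is a constant multiple of
$$2^{-M}\cdot\frac{M}{P_M}\cdot(M-1)_{m-2}\cdot\left[1-\binom{M-m+1}{m}\Big/\binom{2m-1}{m}\right].$$
Every factor is positive and log-concave in $M$: the second and fourth are concave, and the third is a product of linear terms. So the indices at which $\Delta$ has a negative second difference form an interval.

To the left of this interval, $\Delta$ is convex and starts with two zeros. To the right, it is convex and ends with two zeros. It is therefore nonnegative on both parts, and by concavity also between them. Finally, $\Delta_2=P_{n-2}>0$. This proves (8).

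**Step 4: conclusion.** Let $\beta_i^+$ and $\beta_i^-$ be the positive and negative parts of $\beta_i$. Applying (2) to $n-L$ gives
$$\mathbb E\,U(L)\ge\frac1n\sum_iu(\beta_i^+).\tag{9}$$
If $\beta\ge0$, then (8) and (9) prove $(\star)$. Indeed, equality in (9) forces all coordinates to be equal, and a common value in $(0,1)$ gives $\mathbb P(L=2)>0$. From now on, assume that some coordinate is negative.

For $m\ge8$, let $V(j)=\sum_{i<j}\min\{\delta/n,di\}$. By Step 2 it satisfies the hypotheses of Lemma A.1. Equations (7)–(9) and that lemma give
$$G(\beta)\ \ge\ \frac1n\sum_i\big[u(\beta_i^+)-s\beta_i^-\big]-\mathbb E\,V(J)\ >\ \frac1n\sum_iu(\beta_i).$$

For $3\le m\le7$, use $\min\{i,k\}\le(i+k)/2$ and $\rho\le2\delta$. The sum in (7) is at most
$$\frac d4\big[(j)_2+2kj\big]\ \le\ \delta\,\frac{(k+j)_2-(k)_2}{(n)_2}.$$
Since $1-(n-k)_2/(n)_2=2k/n-(k)_2/(n)_2$, equations (7) and (8) give
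$$\Gamma(k,j)\ge\delta\left[\frac{2(k-j)}n-\frac{(k+j)_2}{(n)_2}\right]+\sigma\left[1-\frac{(n-k)_3}{(n)_3}-\frac{3j}n\right].$$
Take expectations and apply (2) to $L+J$ and to $n-L$:
$$G(\beta)\ge\frac1n\sum_i\Big[\delta(2\beta_i-\beta_i^2)+\sigma\big(1-(1-\beta_i^+)^3-3\beta_i^-\big)\Big].$$
The summand equals $u(\beta_i)$ when $\beta_i\ge0$. When $\beta_i=-t$ with $0<t<1$, it equals $-st-\delta t^2>u(-t)$. This proves $(\star)$. ∎

## D Proof of Theorem 3.4

For $\theta\in[-1,1]$, let $g(\theta)=2A(\frac{1+\theta}2)-1$. Flipping the label while keeping the votes shows that $g$ is odd, whatever the rule. Now set $\theta=2p-1$, so that $g(\theta)=3\theta+2\varepsilon\le1$. Define
$$\alpha=\theta+\varepsilon\le\tfrac12,\qquad t=\frac\theta\alpha\in(0,1),\qquad\pi=\frac{1-t}{1-t+\alpha(1+t)}.$$

Let $y$ be uniform. Independently of $y$, the input is *misleading* with probability $\pi$ and *ordinary* otherwise. Member $i$ observes only a signal $\Phi_i\in\{-1,0,1\}$:

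- On ordinary inputs, $\Phi_i=y$ for every $i$.
- On misleading inputs, independently across members, $\Phi_i=-y$ with probability $\alpha$ and $\Phi_i=0$ otherwise.

A nonzero signal is correct with odds $\frac{1-\pi}{\pi\alpha}=\frac{1+t}{1-t}$. So the calibrated beliefs are $b_i=t\Phi_i$, and each member has edge
$$(1-\pi)t-\pi\alpha t=\pi\alpha\,\frac{2t^2}{1-t}.$$

Given the label and the type of input, the signs $yh_i$ are i.i.d. Their mean is $t$ on ordinary inputs and $-\alpha t=-\theta$ on misleading ones. The rule's edge is therefore
$$(1-\pi)g(t)-\pi g(\theta)\le\pi\Big[\alpha\,\frac{1+t}{1-t}-g(\theta)\Big].$$
Since $1+t-2t^2=(1-t)(1+2t)$, every member's edge exceeds the rule's by at least
$$\pi\big[g(\theta)-\alpha(1+2t)\big]=\pi\varepsilon.$$
Finally, $\pi=\varepsilon/(\varepsilon+\alpha(\alpha+\theta))\ge\varepsilon$, because $\varepsilon,\theta\le\alpha\le\frac12$. The gap in accuracy is half the gap in edge. ∎

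## E Proof of Theorem 4.1

**The rule.** Let $S=\{k:v_k(\mathbf q)>0\}$. Then $\sum_{k\in S}v_k(\mathbf q)\le1$. This follows from the first, second or third term in the definition of $v_k$ when $|S|=1$, $|S|=2$ or $|S|\ge3$, respectively. So the rule is well defined. If one label leads all others by at least $1/3$, the second term makes every other $v_k$ nonpositive, and the leader receives probability one.

**A calibration inequality.** We claim that for every probability vector $\mathbf q$,
$$\sum_kq_kv_k(\mathbf q)\ge Q:=\|\mathbf q\|_2^2.\tag{10}$$
Sort $\mathbf q$ in decreasing order. Put $a=q_1$, $b=q_2$, $c=1-a-b$, $C=a-c/2$, and $r_k=2q_k-v_k(\mathbf q)$. We must show that $\sum_kq_kr_k\le Q$. From the definition of $v_k$,
$$r_1=\max\{2a-1,\ b-c/2,\ \omega\},\qquad r_k\le\max\{C,\omega\}\quad(k\ge2).$$
The inequality $2x-1\le x^2$ and Cauchy–Schwarz give $\omega\le Q$ and $2a-1\le Q$. If $C\le Q$, then every $r_k\le Q$ and we are done. Otherwise $C>\omega$, and it suffices to show that $ar_1+(1-a)C\le Q$. There are three cases.

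1. If $r_1=2a-1$, the left side is $a^2-(1-a)c/2\le Q$.

2. If $r_1=b-c/2$, the left side is $2ab+\frac12c(a-b-c)\le2ab+\frac18(a-b)^2\le a^2+b^2\le Q$.

3. If $r_1=\omega$, let $\omega$ be attained by the $\ell\ge3$ largest coordinates. Put $z=1/\ell$ and $R=q_3+\dots+q_\ell$. Then $Q\ge a^2+b^2+R^2/(\ell-2)$, and by AM–GM,
$$a\omega=az(2a+2b-1)+2azR\le az(2a+2b-1)+a^2z(1-2z)+\frac{R^2}{\ell-2}.$$
It remains to show that $T=a^2+b^2-(1-a)C-az(2a+2b-1)-a^2z(1-2z)$ is nonnegative. Expanding gives
$$16T=(4b-1+a-4az)^2+\tfrac17\big(7-(15-4z)a\big)^2+\tfrac{16}7(3-10z+6z^2)a^2,$$
and $3-10z+6z^2>0$ for $0<z\le1/3$.

This proves (10).

**The guarantee.** Each $v_k$ is a minimum of affine functions whose gradients have Euclidean norm below $3$. So it is concave and $3$-Lipschitz. Let $\bar{\mathbf f}=\frac1n\sum_i\mathbf f_i$. Calibration gives $\mathrm{acc}_i=\mathbb E\|\mathbf f_i\|_2^2$, and independence of the draws gives
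$$\mathbb E\|\hat{\mathbf q}-\bar{\mathbf f}\|_2^2=\frac1{n^2}\sum_i\mathbb E\big[1-\|\mathbf f_i\|_2^2\big]=\frac{1-\overline{\mathrm{acc}}}n.$$
Therefore
$$\mathrm{acc}\ \ge\ \mathbb E\,v_y(\hat{\mathbf q})\ \ge\ \frac1n\sum_i\mathbb E\,v_y(\mathbf f_i)-3\sqrt{(1-\overline{\mathrm{acc}})/n}.$$
By calibration and (10), $\mathbb E\,v_y(\mathbf f_i)=\mathbb E\sum_kf_{i,k}\,v_k(\mathbf f_i)\ge\mathrm{acc}_i$.

**Sharpness.** Restrict to tasks supported on two labels. Replacing any other output by one of these labels cannot reduce accuracy. A lead below $1/3$ is then a quota below $2/3$. For $p$ between that quota and $2/3$ we have $A(p)\to1$, so Theorem 3.4 gives a loss bounded away from zero. ∎

## F Proof of Theorem 4.3

Let $\lambda=1+2/\gamma\le3$. The rule is deterministic once a label has vote share $\frac12(1+\frac1\lambda)=\frac{\gamma+1}{\gamma+2}$.

Put $\beta_i=y\,\mathbb E[h_i\mid\Phi_i]$. Given $(\mathbf x,y)$, the average of the signs $yh_i$ has standard deviation at most $n^{-1/2}$. Since $\operatorname{clip}(x)\ge\min\{x,1\}$ and the latter is concave, the rule's edge is at least
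$$\frac1n\sum_i\mathbb E\min\{\lambda\beta_i,1\}-\frac\lambda{\sqrt n}.$$
In a cell with parameters $(t,b)$, we have $\beta_i=\pm t$ with probabilities $\frac{1\pm b}2$, and the member's edge is $bt$. It suffices to check that
$$(1+b)\min\{\lambda t,1\}-(1-b)\lambda t-2bt\ge0.$$
If $\lambda t\le1$, the left side is $2(\lambda-1)bt\ge0$. Otherwise it equals
$$(1+b)(1-t)-\frac{2t(1-b)}\gamma\ \ge\ \frac{(1-b)(1-t)}\gamma\ \ge\ 0.$$

For sharpness, let $\frac12<q<\frac{\gamma+1}{\gamma+2}$ be the quota, and fix $\theta\in(2q-1,1/\lambda)$. In the notation of Appendix D, $g(\theta)\to1$ uniformly over rules that obey the quota. Define $b$ by $(1+t)(1-b)=\gamma(1-t)(1+b)$, and choose $t\in(\theta,1)$ so close to $1$ that $b>0$ and
$$\lambda':=\frac{1+b-2bt}{t(1-b)}=1+\frac{1+t}{\gamma t}<\frac1\theta.$$
Use the signals of Appendix D with $\alpha=\theta/t$ and $\pi=\frac{1-b}{1-b+\alpha(1+b)}$, and let $h_i$ have mean $t\Phi_i$. Then $\mathbb E[y\mid\Phi_i]=b\Phi_i$, so the team is $\gamma$-overconfident. Each member has edge $\pi\alpha\frac{2bt}{1-b}$, while the rule has edge at most $\pi\big[\alpha\frac{1+b}{1-b}-g(\theta)\big]$. The difference is at least $\pi[g(\theta)-\lambda'\theta]$, which tends to a positive constant. ∎
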